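# The Redundancy of Flexible-bandwidth Needlets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible-bandwidth needlets of level $j$ involve only the multipoles between $S_{j-1}$ and $S_{j+1}$, yet they are placed on a grid that resolves every multipole up to $S_{j+1}$. We ask how many nodes are really needed on $\mathbb S^d$, $d\ge2$, when nodes and positive weights are arbitrary and the increments $S_j-S_{j-1}$ increase to infinity. For frame bounds $1\pm\varepsilon$, $\varepsilon\le1/2$, the answer at every large level is of order $\min\{S_{j+1}^d,\ \varepsilon^{-2}(S_{j+1}^d-S_{j-1}^d)\}$. Tight frames of bounded redundancy therefore exist if and only if the scales grow at least geometrically. We then apply the needlet reconstruction formula with $n$ terms to an isotropic random field with spectrum $C_\ell\sim c\ell^{-\alpha}$. If $S_{j+1}/S_j\to1$, the least mean-square error, divided by the Karhunen–Loève error, tends to $(\alpha/(2d-\alpha))^{\alpha/d}$ for $d<\alpha<2d$ and to infinity for $\alpha\ge2d$. In the first range, independent uniform nodes are asymptotically optimal.

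- **Keywords and Phrases:** Needlets, tight frames, redundancy, spherical random fields, Welch bound.
- **AMS Classification:** 42C40; 42C15, 60G60, 65D32.

## 1 Introduction

Needlets were constructed in [14], and since [1] they have been a common tool in the study of random fields on the sphere. Much of their convenience comes from tightness: a function is recovered from its coefficients by the same kernels that produced them, and no linear system has to be solved. In the standard construction this is cheap, because the number of needlets at each level is comparable to the number of spherical harmonics involved.

Durastanti, Marinucci and Todino [9] replaced the geometric scales $B^j$ by a general sequence $\{S_j\}$, allowing much finer resolution in frequency. They proved localization and uncorrelation bounds, and obtained tightness from cubature rules with about $S_{j+1}^d$ nodes. The case $S_{j+1}/S_j\to1$ was studied further in [6, 8]. There the number of nodes exceeds the number of harmonics in the window by an unbounded factor.

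In this paper we ask whether the excess can be avoided. One might hope for a sparser grid adapted to the window, or for cancellation between the errors of overlapping levels. On the circle the first hope is justified. We show that in higher dimension neither is, and we determine the resulting cost for frames and for the approximation of random fields.

### 1.1 Background and Notation

Throughout, $d\ge2$, functions are real, and the measure on $\mathbb S^d$ has total mass one. Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, $N_\ell$ its dimension and $\Pi_\ell$ the orthogonal projection onto it. The kernel of $\Pi_\ell$ is $Z_\ell(\langle x,y\rangle)$, where
$$Z_\ell=\frac{\ell+\eta}{\eta}\,G_\ell^{(\eta)},\qquad \eta=\frac{d-1}2,\qquad Z_\ell(1)=N_\ell\sim\frac{2\ell^{d-1}}{(d-1)!},$$
and $G^{(\eta)}_\ell$ is the Gegenbauer polynomial. We put $D(S)=\sum_{\ell\le S}N_\ell\sim2S^d/d!$. The symbol $\asymp$ denotes two-sided bounds up to positive constants.

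**Assumption 1.1.** The scales satisfy $1=S_0<S_1<\cdots$, and $\Delta_j=S_j-S_{j-1}$ is nondecreasing and tends to infinity. The windows satisfy:

1. $\sum_{j\ge0}b_j^2(u)=1$ for all $u\ge0$;
2. $b_0$ vanishes on $[S_1,\infty)$, and $b_j$ vanishes outside $(S_{j-1},S_{j+1})$ for $j\ge1$;
3. for $j\ge1$, $b_j$ is differentiable with $|b_j'|\le\kappa/\Delta_j$, where $\kappa\ge1$ is fixed.

These are the conditions of [9], with one derivative only and with $b_0$ extended to cover the constants. We have added $\Delta_j\to\infty$, without which the localization bound of [9] gives no decay as $j$ grows. As in [6, 8], the scales are called *shrinking* if $S_{j+1}/S_j\to1$.

A *needlet system* is given by arbitrary nodes $\xi_{j,k}\in\mathbb S^d$ and weights $\lambda_{j,k}>0$, $1\le k\le K_j<\infty$, through
$$\psi_{j,k}=\sqrt{\lambda_{j,k}}\,\Psi_j(\cdot,\xi_{j,k}),\qquad \Psi_j(x,y)=\sum_\ell b_j(\ell)Z_\ell(\langle x,y\rangle).$$
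No cubature property is imposed. We write $\beta_j(x)=\langle f,\Psi_j(\cdot,x)\rangle$ and $\beta_{j,k}=\langle f,\psi_{j,k}\rangle$. The system is *$\varepsilon$-tight* if
$$(1-\varepsilon)\|f\|^2\le\sum_{j,k}\beta_{j,k}^2\le(1+\varepsilon)\|f\|^2\qquad\text{for all }f\in L^2(\mathbb S^d),$$
and *tight* if this holds with $\varepsilon=0$. Its *redundancy* up to level $J$ is
$$\rho_J=\frac1{D(S_{J+1})}\sum_{j\le J}K_j .$$

There are positive cubature rules with $O(S_{j+1}^d)$ nodes that are exact up to degree $2S_{j+1}$ [14]. They give $\sum_k\beta_{j,k}^2=\|\beta_j\|^2$, and hence the tight system of [9], which we call the *cubature system*.

### 1.2 Main Results

Put
$$\Theta_j(\varepsilon)=\min\left\{S_{j+1}^d,\ \frac{S_{j+1}^d-S_{j-1}^d}{\varepsilon^2}\right\},\qquad\Theta_j(0)=S_{j+1}^d .$$

**Theorem 1.2 (Redundancy).** *Under Assumption 1.1, there are $c,C>0$, depending only on $d$ and $\kappa$, and an index $j_0$, depending only on $\kappa$ and the scales, such that the following hold for all $\varepsilon\in[0,1/2]$.*

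*(a) Every $\varepsilon$-tight system has $K_j\ge c\,\Theta_j(\varepsilon)$ for all $j\ge j_0$.*

*(b) Some $\varepsilon$-tight system has $K_j\le C\,\Theta_j(\varepsilon)$ for all $j\ge j_0$.*

*(c) If the scales are shrinking and $\varepsilon>0$, every $\varepsilon$-tight system has $\liminf_J\rho_J\ge\varepsilon^{-2}-1$, and some $\varepsilon$-tight system has $\limsup_J\rho_J\le4\varepsilon^{-2}$.*

**Corollary 1.3.** *Under Assumption 1.1, a tight system with $\sup_J\rho_J<\infty$ exists if and only if $\inf_jS_{j+1}/S_j>1$.*

For mean-square errors the constant can be found exactly. Let $f$ be a centred, finite-variance isotropic random field with angular power spectrum $\{C_\ell\}$. Thus its harmonic coefficients are uncorrelated, and those of degree $\ell$ have variance $C_\ell$. Define
$$e_n=\inf\ \mathbb E\Big\|f-\sum_{j,k}\beta_{j,k}\psi_{j,k}\Big\|^2,$$
where the infimum is over all deterministic needlet systems with the given windows and $\sum_jK_j\le n$. The benchmark is the least mean-square error $e_n^*$ of a linear operator of rank $n$. It is attained by truncating the Karhunen–Loève expansion, that is, by keeping the $n$ harmonics of largest variance.

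**Theorem 1.4 (Approximation of random fields).** *Let Assumption 1.1 hold with shrinking scales, and let $C_\ell\sim c_0\ell^{-\alpha}$ with $c_0>0$ and $\alpha>d$.*

*(a) We have*
$$\lim_{n\to\infty}\frac{e_n}{e_n^*}=\begin{cases}\left(\dfrac{\alpha}{2d-\alpha}\right)^{\alpha/d},&d<\alpha<2d,\\[2ex]\ \infty,&\alpha\ge2d.\end{cases}$$
*For $\alpha<2d$, the limit is attained on average by independent uniform nodes, with equal weights within each level.*

*(b) If $S_j=(j+1)^a$ with $a>1$, then*
$$e_n\asymp\frac{\log^2n}{n}\quad(\alpha=2d),\qquad e_n\asymp n^{-1-\frac{\alpha-2d}{d+1/a}}\quad(\alpha>2d),$$
*whereas $e_n^*\asymp n^{-1-\frac{\alpha-2d}{d}}$.*

Both theorems come from one inequality, Proposition 2.1 below. For $K$ unit vectors in an $N$-dimensional space, the mean of the $K^2$ squared inner products is at least $1/N$, which is Welch's bound [16]. It is also at least $1/K$, because of the diagonal terms. For general vectors, the larger of these two bounds is attained. We show that for zonal functions in a narrow band the two bounds *add*: if the degrees are near $S$ and $N+K=o(S^d)$, the mean is at least
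$$\frac1N+\frac{1-o(1)}K .$$
To first order, this is the value produced by independent random vectors.

### 1.3 Discussion

- For shrinking scales, frame bounds $1\pm0.01$ require an asymptotic redundancy of at least $9999$, whatever the windows, nodes and weights. Standard needlets are exactly tight with bounded redundancy.

- For $S_j=B^j$, truncating the cubature system gives $e_n=O(e_n^*)$ for every $\alpha>d$. For shrinking scales this holds exactly when $\alpha<2d$, that is, $\alpha<4$ on $\mathbb S^2$. Both $e_n$ and $e_n^*$ are monotone and homogeneous in the spectrum. Hence this dichotomy and the rates in Theorem 1.4(b) hold whenever $C_\ell\asymp\ell^{-\alpha}$, as for the oscillating spectra of [9].

- Nothing of the kind happens on the circle, where bandpass sampling [11] applies. Take $M$ equispaced nodes, with $M>2(S_{j+1}-S_{j-1})$. They integrate exactly every frequency occurring in a product of two functions of level $j$, except at most one pair $\pm L$. Averaging with a copy of the grid rotated by $\pi/L$ removes that pair. Thus tightness needs only $O(S_{j+1}-S_{j-1})$ nodes.

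- For geometric scales, exact cubature has been relaxed in [5, 17], and needlet approximation of random fields is studied in [12]. Bartel [2] considers the number of points needed to discretize an $L^2$ norm with distortion $\varepsilon$, in the worst case over all spaces of a given dimension. His lower bounds use specially constructed spaces, whereas ours are prescribed and overlap. A different obstruction for spherical spectra appears in [10], where surface measure on a sphere is shown to have no Fourier frame.

- The upper bounds in Theorem 1.2 are direct applications of the theorem of Batson, Spielman and Srivastava [3]; the new part is the lower bounds. Comparing the harmonic coefficients of two kernels and then keeping diagonal terms is the idea of the Cassels–Montgomery lemma, see [13, 4]. Our comparison kernel is obtained by a random shift of the degrees, and this is what gives the sharp constant. The optimal weights in Theorem 1.4(a) have the form of Pinsker's filter [15].

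- We do not determine the best constant in Theorem 1.2(c). Also, Theorem 1.4 concerns the needlet reconstruction formula, and not procedures that invert the frame operator.

### 1.4 A Simple Application

Let the scales be shrinking, and let $f$ be Gaussian with an arbitrary spectrum. Consider estimating the band power $\sigma_j^2=\mathbb E\beta_j(x)^2>0$ from $K$ locations, by
$$\widehat\sigma_j^2=\sum_{k=1}^K\lambda_k\beta_j(\xi_k)^2,\qquad\lambda_k>0,\quad\sum_k\lambda_k=1 .$$
Apply Proposition 2.1 to $\psi_k=\sqrt{\lambda_k}\sum_\ell b_j(\ell)\sqrt{C_\ell}\,Z_\ell(\langle\cdot,\xi_k\rangle)$. In the notation of that proposition, Wick's formula gives $\operatorname{Var}\widehat\sigma_j^2=2\|F\|_{HS}^2$ and $\operatorname{Var}\|\beta_j\|^2=2\|\overline F\|_{HS}^2$. Moreover $\sum_k\|\psi_k\|^4\ge\sigma_j^4/K$. Therefore, as $j\to\infty$,
$$\operatorname{Var}\widehat\sigma_j^2\ge(1-o(1))\left(\operatorname{Var}\|\beta_j\|^2+\frac{2\sigma_j^4}K\right),$$
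uniformly in $K$, the nodes, the weights and the spectrum. For independent uniform nodes with equal weights, the average variance is at most the expression in the large parentheses. Hence no such design improves on random sampling to first order.

### 1.5 Plan of the Paper

Section 2 contains the inequality for zonal functions and the proofs of Theorem 1.2 and Corollary 1.3. Theorem 1.4 is proved in Section 3. The Appendix (Section 4) proves a comparison lemma for products of Gegenbauer polynomials.

## 2 Frame Properties

A *block* is a set $I$ of $W$ consecutive nonnegative integers, with largest element $S\ge1$. The space $\mathcal H_I=\bigoplus_{\ell\in I}\mathcal H_\ell$ has dimension
$$N=N(I)\asymp WS^{d-1}.\tag{2.1}$$
Consider zonal functions in $\mathcal H_I$, each with its own centre $\xi_k$ and its own real profile $\phi_k$:
$$\psi_k=\sum_{\ell\in I}\phi_k(\ell)N_\ell^{-1/2}Z_\ell(\langle\cdot,\xi_k\rangle),\qquad k=1,\dots,K.\tag{2.2}$$
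On $\mathcal H_I$ define
$$F=\sum_k\psi_k\otimes\psi_k,\qquad\overline F=\sum_{\ell\in I}\frac{\operatorname{tr}(\Pi_\ell F)}{N_\ell}\,\Pi_\ell .$$
For the Hilbert–Schmidt inner product, $\overline F$ is the orthogonal projection of $F$ onto the span of the $\Pi_\ell$. Hence, for every real $t$,
$$\|F\|_{HS}^2-\|\overline F\|_{HS}^2=\|F-\overline F\|_{HS}^2\le\|F-t\,\mathrm{Id}\|_{HS}^2.\tag{2.3}$$

**Proposition 2.1 (Zonal functions in a band).** *For every $\delta>0$ there is $C(\delta)$, depending only on $\delta$ and $d$, such that for every block and every family (2.2),*
$$\sum_k\|\psi_k\|^4\le(1+\delta)\|F-\overline F\|_{HS}^2+C(\delta)\,\frac WS\,\|F\|_{HS}^2 .$$

The proof needs a lemma. Put $R_\ell=Z_\ell/N_\ell$, so that $R_\ell(1)=1$, and define the linearization coefficients $\gamma$ by
$$R_\ell R_{\ell'}=\sum_{L\ge0}\gamma(\ell,\ell',L)Z_L .$$
Given $\theta\in(0,1/16]$, let $u,v$ be independent random integers with the common law
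$$\mathbb P(u=i)=\frac1{Hi}\quad(\theta^2S\le i\le\theta S),\qquad H=\sum_{\theta^2S\le i\le\theta S}\frac1i .$$

**Lemma 2.2.** *For every $\delta>0$ there are $\theta$ and $S(\delta)$ with the following property. If $S\ge S(\delta)$ and $W\le S/2$, then $H\ge1$ and, for all $\ell,\ell'\in I$ and $L\ge0$,*
$$\mathbb E\big[\gamma(\ell-2u,\ell'-2v,L)\,\mathbf 1_{|u-v|\ge W}\big]\le(1+\delta)\,\gamma(\ell,\ell',L)\,\mathbf 1_{L\ge1},\tag{2.4}$$
$$\mathbb E\,\gamma(\ell-2u,\ell'-2u,L)\le(1+\delta)\,\gamma(\ell,\ell',L).\tag{2.5}$$

The lemma is proved in the Appendix.

*Proof of Proposition 2.1.* The Gram matrix $\Gamma_0$ of the $\psi_k$ has the same Hilbert–Schmidt norm as $F$, so $\sum_k\|\psi_k\|^4\le\|F\|_{HS}^2$. By enlarging $C(\delta)$, we may therefore assume $S\ge S(\delta)$ and $W\le S/2$.

For $0\le i\le\theta S$, lower all degrees by $2i$ and set
$$\Gamma_i(k,k')=\sum_{\ell\in I}\phi_k(\ell)\phi_{k'}(\ell)\,R_{\ell-2i}(\langle\xi_k,\xi_{k'}\rangle).$$
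For $i=0$ this is the Gram matrix. Every $\Gamma_i$ has diagonal entries $\|\psi_k\|^2$, so
$$\sum_k\|\psi_k\|^4\le\|\mathbb E\,\Gamma_u\|_{HS}^2=\mathbb E\langle\Gamma_u,\Gamma_v\rangle_{HS}.\tag{2.6}$$
Linearizing the products gives
$$\langle\Gamma_i,\Gamma_{i'}\rangle_{HS}=\sum_{\ell,\ell'\in I}\ \sum_{L\ge0}\gamma(\ell-2i,\ell'-2i',L)\,Q(\ell,\ell',L),\tag{2.7}$$
where
$$Q(\ell,\ell',L)=\Big\|\sum_k\phi_k(\ell)\phi_k(\ell')\,Z_L(\langle\cdot,\xi_k\rangle)\Big\|^2$$
is nonnegative and does not depend on the shifts.

Take $i=i'=0$ in (2.7). Since $\gamma(\ell,\ell',0)=\mathbf 1_{\ell=\ell'}/N_\ell$, the terms with $L=0$ sum to
$$\sum_{\ell\in I}\frac1{N_\ell}\Big(\sum_k\phi_k(\ell)^2\Big)^2=\|\overline F\|_{HS}^2 .$$
By (2.3), the terms with $L\ge1$ sum to $\|F-\overline F\|_{HS}^2$. Thus (2.4) and (2.5) yield
$$\mathbb E\big[\langle\Gamma_u,\Gamma_v\rangle_{HS}\mathbf 1_{|u-v|\ge W}\big]\le(1+\delta)\|F-\overline F\|_{HS}^2,\qquad\mathbb E\|\Gamma_u\|_{HS}^2\le(1+\delta)\|F\|_{HS}^2 .$$

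Given $u$, the event $|u-v|<W$ has probability at most $2W/(\theta^2S)$. Using $2\langle\Gamma_u,\Gamma_v\rangle_{HS}\le\|\Gamma_u\|_{HS}^2+\|\Gamma_v\|_{HS}^2$ and symmetry, we get
$$\mathbb E\big[\langle\Gamma_u,\Gamma_v\rangle_{HS}\mathbf 1_{|u-v|<W}\big]\le\frac{2W}{\theta^2S}(1+\delta)\|F\|_{HS}^2 .$$
Inserting both estimates in (2.6) completes the proof. ∎

**Corollary 2.3.** *For every $\delta\in(0,1)$ there is $c(\delta)>0$ such that, whenever $N+K\le c(\delta)S^d$,*
$$\|F\|_{HS}^2\ge(\operatorname{tr}F)^2\Big(\frac1N+\frac{1-\delta}K\Big),\qquad\|F-\mathrm{Id}\|_{HS}^2\ge(1-\delta)\frac{N^2}{N+K}.$$
*The second inequality also holds for $K=0$.*

*Proof.* The case $K=0$ is trivial. Put $t=\operatorname{tr}F/N$ and $V=\|F-t\,\mathrm{Id}\|_{HS}^2=\|F\|_{HS}^2-t^2N$. By (2.1), $W/S\asymp N/S^d$. So for small $c(\delta)$,
$$C(\delta/3)\frac WS\le\frac\delta3\min\Big\{1,\frac NK\Big\}.$$
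The Cauchy–Schwarz inequality, Proposition 2.1 and (2.3) give
$$\frac{t^2N^2}K\le\sum_k\|\psi_k\|^4\le\Big(1+\frac{2\delta}3\Big)V+\frac\delta3\,\frac{t^2N^2}K .$$
Hence $V\ge(1-\delta)t^2N^2/K$, which is the first claim. For the second, write $\|F-\mathrm{Id}\|_{HS}^2=V+N(1-t)^2$ and use $t^2N/K+(1-t)^2\ge N/(N+K)$. ∎

We return to needlets. Their projections onto $\mathcal H_I$ have the form (2.2). The associated operator, denoted by $F_I$, is the compression of $\sum_{j,k}\psi_{j,k}\otimes\psi_{j,k}$ to $\mathcal H_I$. For an $\varepsilon$-tight system,
$$\|F_I-\mathrm{Id}\|_{HS}^2\le\varepsilon^2N(I).\tag{2.8}$$

**Remark 2.4.** Call the set of integers in $(S_i,S_{i+M}]$ an *$M$-block*. Only the levels $i,\dots,i+M$ act on it, and we put $K(I)=K_i+\dots+K_{i+M}$. The $M$-blocks with $i$ in one residue class modulo $M$ are disjoint, and only the levels in that class are counted twice. So for any finite family of $n$ needlets the class can be chosen such that
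$$\sum_IK(I)\le(1+1/M)\,n .$$
If $M$ is fixed and the scales are shrinking, then $N(I)=o(S^d)$ as $i\to\infty$.

For the upper bounds we use [3, Theorem 3.1] in the following rescaled form. Let $0<\varepsilon<1$ and
$$r_\varepsilon=\varepsilon^{-2}\big(1+\sqrt{1-\varepsilon^2}\big)^2<4\varepsilon^{-2}.$$
For finitely many vectors $w_k$ in a Euclidean space of dimension $N$, there are numbers $s_k\ge0$, at most $\lceil r_\varepsilon N\rceil$ of them nonzero, such that for all $f$
$$(1-\varepsilon)\sum_k\langle f,w_k\rangle^2\le\sum_ks_k\langle f,w_k\rangle^2\le(1+\varepsilon)\sum_k\langle f,w_k\rangle^2.\tag{2.9}$$

*Proof of Theorem 1.2.* (a) Choose $j_0\ge1$ with $\Delta_{j_0+1}\ge8\kappa$, and let $j\ge j_0$. Let $I$ be the set of integers in $[S_j,\,S_j+\Delta_{j+1}/(4\kappa)]$. Then
$$W\asymp\Delta_{j+1},\qquad S\asymp S_{j+1},\qquad N\asymp S_{j+1}^d-S_{j-1}^d,$$
where the last relation uses $\Delta_j\le\Delta_{j+1}$. On $I$ only $b_j$ and $b_{j+1}$ can be nonzero. The derivative bound gives $b_{j+1}^2\le1/16$ there, so $b_j^2\ge15/16$.

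Put $m_j=\sum_k\lambda_{j,k}$. Averaging the frame inequalities over an orthonormal basis of $\mathcal H_\ell$ gives
$$\tfrac12\le m_jb_j^2(\ell)+m_{j+1}b_{j+1}^2(\ell)\le\tfrac32,\qquad\ell\in I .$$
The upper bound shows that $m_j\le8/5$ for all $j\ge j_0$. Using this for $j+1$ in the lower bound, we find $m_jb_j^2(\ell)\ge2/5$ on $I$. So the squared norms of the $K_j$ projected needlets of level $j$ sum to at least $2N/5$.

Apply Proposition 2.1 with $\delta=1$ to the projected needlets of both levels, and keep only level $j$ on the left. By Cauchy–Schwarz, (2.3) and (2.8),
$$\frac{4N^2}{25K_j}\le2\varepsilon^2N+\frac94\,C(1)\frac WS\,N .$$
Hence $K_j\ge c\min\{N/\varepsilon^2,\,NS/W\}$. Since $NS/W\asymp S_{j+1}^d$, this proves (a).

(b) For $\varepsilon=0$, take the cubature system. For $\varepsilon>0$, apply (2.9) to each of its levels and sum over $j$. The resulting system is $\varepsilon$-tight. For $j\ge j_0$, level $j$ spans a space of dimension $O(S_{j+1}^d-S_{j-1}^d)$, and its nodes are selected from $O(S_{j+1}^d)$ cubature points. This gives both terms of the minimum.

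(c) Fix $M$ and $\delta$. Every sufficiently high $M$-block satisfies
$$N(I)+K(I)\ge(1-\delta)\,\varepsilon^{-2}N(I).$$
Indeed, if the left side is at most $c(\delta)S^d$, this follows from Corollary 2.3 and (2.8). Otherwise it follows from $N(I)=o(S^d)$.

Apply Remark 2.4 to the levels $j\le J$, and sum over the sufficiently high blocks with $i+M\le J$. Their dimensions add up to $(1-o(1))D(S_{J+1})$. Therefore
$$(1+1/M)\liminf_J\rho_J\ge(1-\delta)\varepsilon^{-2}-1 .$$
Let $M\to\infty$ and $\delta\to0$.

For the upper bound, apply (2.9) to each group of levels $qM,\dots,qM+M-1$ of the cubature system. For $q\ge1$ this group has degrees in $(S_{qM-1},S_{qM+M}]$. Both $\Delta_j$ and $N_\ell$ are nondecreasing, and $\Delta_j\to\infty$. So the corresponding dimension is at most $1+1/M+o(1)$ times that of the $M$-block $(S_{qM},S_{qM+M}]$. Since $D(S_{J+M})\sim D(S_{J+1})$, we obtain $\limsup_J\rho_J\le(1+1/M)r_\varepsilon$. This is less than $4\varepsilon^{-2}$ for large $M$. ∎

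*Proof of Corollary 1.3.* If the infimum exceeds one, then $\sum_{j\le J}S_{j+1}^d=O(S_{J+1}^d)$, and the cubature system has bounded redundancy.

Otherwise $S_{J+1}/\Delta_{J+1}\to\infty$ along a subsequence. Since the increments are nondecreasing, $[S_{J+1}/2,S_{J+1}]$ contains at least $S_{J+1}/(2\Delta_{J+1})$ scales for large $J$. By Theorem 1.2(a), each contributes at least $c2^{-d}S_{J+1}^d$ nodes to a tight system. So $\rho_J$ is unbounded. ∎

## 3 Approximation Properties

We now prove Theorem 1.4. For a finite system with $F=\sum_{j,k}\psi_{j,k}\otimes\psi_{j,k}$, and for any family of disjoint blocks,
$$\mathbb E\|f-Ff\|^2=\sum_\ell C_\ell\,\|(\mathrm{Id}-F)\Pi_\ell\|_{HS}^2\ge\sum_I\Big(\min_{\ell\in I}C_\ell\Big)\|F_I-\mathrm{Id}\|_{HS}^2.\tag{3.1}$$
This will give the lower bounds. For the upper bounds, put
$$\nu_j=\|\Psi_j(\cdot,x)\|^2=\sum_\ell b_j^2(\ell)N_\ell,\qquad\sigma_j^2=\mathbb E\|\beta_j\|^2=\sum_\ell b_j^2(\ell)N_\ell C_\ell .$$

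**Lemma 3.1.** *Let $t_j\in[0,1]$, with $t_j=0$ for all large $j$. If $t_j=1$, use level $j$ of the cubature system. Otherwise use $K_j=\lceil\nu_jt_j/(1-t_j)\rceil$ uniform nodes with weights $t_j/K_j$, all independent of each other and of $f$. Then, averaging also over the nodes,*
$$\mathbb E\|f-Ff\|^2\le\sum_j(1-t_j)\sigma_j^2 .$$
*In particular, some deterministic choice of nodes satisfies this bound.*

*Proof.* The mean of $F$ is the multiplier $\sum_jt_jb_j^2(\ell)$. By Jensen's inequality, the squared bias is
$$\sum_\ell N_\ell C_\ell\Big(\sum_j(1-t_j)b_j^2(\ell)\Big)^2\le\sum_j(1-t_j)^2\sigma_j^2 .$$
For a uniform node $\xi$ we have $\mathbb E\|\beta_j(\xi)\Psi_j(\cdot,\xi)\|^2=\nu_j\sigma_j^2$. Conditionally on $f$, the terms of $Ff$ are independent. So a nonempty random level contributes a variance of at most $t_j^2\nu_j\sigma_j^2/K_j\le t_j(1-t_j)\sigma_j^2$. Adding squared bias and variance gives the claim. ∎

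*Proof of Theorem 1.4(a).* Put
$$p=\frac\alpha d>1,\qquad y(u)=\frac{2u^d}{d!\,n},\qquad\tau_n=c_0\Big(\frac{d!\,n}2\Big)^{-p}.$$
As $\ell\to\infty$, uniformly in $n$,
$$C_\ell\sim\tau_n\,y(\ell)^{-p},\qquad N_\ell\sim n\,\big(y(\ell)-y(\ell-1)\big).\tag{3.2}$$
In particular,
$$e_n^*\sim n\tau_n\int_1^\infty y^{-p}\,dy=\frac{n\tau_n}{p-1}.\tag{3.3}$$

*Lower bound.* For $m>0$ let
$$\varphi(y)=\min_{r\ge0}\Big\{\frac{y^{-p}}{1+r}+m^{-p}r\Big\}=\begin{cases}2(my)^{-p/2}-m^{-p},&y\le m,\\ y^{-p},&y\ge m.\end{cases}$$
Fix $\delta\in(0,1)$, $M$ and $R>1$, and take any system with at most $n$ needlets. Choose disjoint $M$-blocks as in Remark 2.4. Keep those on which $y(\ell)\in[1/R,R]$, and write $y_I=y(\max I)$. For large $n$, independently of the system, each of them satisfies
$$\frac{\min_{\ell\in I}C_\ell}{(1-\delta)^2\tau_n}\,\|F_I-\mathrm{Id}\|_{HS}^2+m^{-p}K(I)\ge N(I)\,\varphi(y_I).\tag{3.4}$$
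If $N(I)+K(I)\le c(\delta)S^d$, this follows from (3.2) and Corollary 2.3, taking $r=K(I)/N(I)$ in the definition of $\varphi$. Otherwise $K(I)/N(I)$ is arbitrarily large for large $n$, because $N(I)=o(S^d)$. The second term alone then suffices, since $\varphi(y_I)\le R^p$.

Sum (3.4) over the blocks and divide by $n$. By (3.2), the right side is a Riemann sum with mesh tending to zero. Using (3.1), we obtain
$$\frac1{(1-\delta)^2}\liminf_n\frac{e_n}{n\tau_n}+\Big(1+\frac1M\Big)m^{-p}\ge\int_{1/R}^R\varphi(y)\,dy .$$
Letting $\delta\to0$ and $M,R\to\infty$ gives
$$\liminf_n\frac{e_n}{n\tau_n}\ge\int_0^\infty\varphi(y)\,dy-m^{-p}.$$
If $p\ge2$, the integral diverges at the origin, and (3.3) gives $e_n/e_n^*\to\infty$. If $p<2$, take $m=(2-p)/p$. The right side becomes
$$m^{1-p}\Big(\frac4{2-p}-1+\frac1{p-1}-\frac1m\Big)=\frac{m^{-p}}{p-1}.$$
By (3.3), $\liminf_ne_n/e_n^*\ge(p/(2-p))^p$.

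*Upper bound.* Let $p<2$ and $m<(2-p)/p$. Apply Lemma 3.1 with
$$1-t_j=\min\big\{1,\ (y(S_j)/m)^{p/2}\big\}.$$
On the support of $b_j$ we have $\ell/S_j\to1$ uniformly as $j\to\infty$. Hence (3.2) and the partition of unity turn the two relevant sums into Riemann sums:
$$\frac1n\sum_jK_j\to\int_0^m\Big(\Big(\frac my\Big)^{p/2}-1\Big)dy=\frac{mp}{2-p}<1,$$
$$\frac1{n\tau_n}\sum_j(1-t_j)\sigma_j^2\to\int_0^\infty y^{-p}\min\Big\{1,\Big(\frac ym\Big)^{p/2}\Big\}dy=\frac{p\,m^{1-p}}{(2-p)(p-1)}.$$
Dominated convergence applies, since the integrands are $O(y^{-p/2})$ at zero and $O(y^{-p})$ at infinity. Any fixed set of low degrees contributes $O(n^{p/2-1})$ to either expression, and rounding up adds only $O(n^{1/d})$ nodes.

Thus the system has at most $n$ needlets for large $n$. Letting $m\uparrow(2-p)/p$ and using (3.3), we obtain
$$\limsup_n\frac{e_n}{e_n^*}\le\Big(\frac p{2-p}\Big)^p=\Big(\frac\alpha{2d-\alpha}\Big)^{\alpha/d}.\qquad∎$$

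*Proof of Theorem 1.4(b).* Let $T_0=c_1n^{1/(d+1/a)}$, where $c_1$ will be large for the lower bound and small for the upper bound. Put $\Sigma=T_0^{d-\alpha/2}$ if $\alpha>2d$, and $\Sigma=\log n$ if $\alpha=2d$. We must show that $e_n\asymp\Sigma^2/n$.

*Lower bound.* For $T\ge T_0$, consider the $1$-blocks $(S_i,S_{i+1}]$ with $T\le S_i<2T$. Their number is $\asymp T^{1/a}$, and each has dimension $\asymp T^{d-1/a}$. Let $n_T\le2n$ be the sum of their counts $K(I)$.

For large $n$, at most $O(n/T^d)$ of these blocks violate the hypothesis of Corollary 2.3 with $\delta=1/2$. If $c_1$ is large, this is fewer than half of them. By Corollary 2.3 and Cauchy–Schwarz, the remaining blocks contribute to (3.1) at least
$$c\,T^{-\alpha}\sum_I\frac{N(I)^2}{N(I)+K(I)}\ge c'\,\frac{T^{2d-\alpha}}{T^d+n_T}.$$

For $\alpha>2d$, take $T=T_0$. For $\alpha=2d$, sum over the $\asymp\log n$ values $T=2^qT_0\le n^{1/d}$, $q\ge0$. The denominators add up to $O(n)$, so Cauchy–Schwarz gives $e_n\ge c\,n^{-1}\log^2n$.

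*Upper bound.* Take $t_j=1$ when $S_j\le T_0$. These levels use $O(T_0^{d+1/a})$ nodes, which is at most $n/2$ for small $c_1$.

Define $T$ by $T^{\alpha/2}=c_2n/\Sigma$. For large $n$ we have $T\ge T_0$ and $T^{d-\alpha/2}\le\Sigma$. When $S_j>T_0$, put $1-t_j=\min\{1,(S_j/T)^{\alpha/2}\}$. Since
$$\sum_{T_0/2\le\ell\le2T}\ell^{\,d-1-\alpha/2}=O(\Sigma),$$
these levels use $O(T^{\alpha/2}\Sigma)$ nodes, which is at most $n/2$ for small $c_2$. Lemma 3.1 now gives
$$e_n=O\big(T^{-\alpha/2}\Sigma+T^{d-\alpha}\big)=O(\Sigma^2/n).\qquad∎$$

## 4 Appendix: a Comparison of Linearization Coefficients

Here we prove Lemma 2.2. With $(\cdot)_k$ the rising factorial, put
$$A_k=\frac{(\eta)_k}{k!},\qquad g_k=G_k^{(\eta)}(1)=\frac{(2\eta)_k}{k!},$$
and let $A_k=0$ for $k<0$. In our normalization, Dougall's formula [7, (18.18.22)] states that $\gamma(\ell,\ell',L)=0$ if $\ell+\ell'+L$ is odd, while for $\ell+\ell'+L=2s$,
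$$\gamma(\ell,\ell',L)=\frac{\eta}{s+\eta}\,\frac{g_s}{A_s}\,\frac{A_{s-\ell}\,A_{s-\ell'}\,A_{s-L}}{g_\ell\,g_{\ell'}\,g_L}.\tag{4.1}$$
So $\gamma\ge0$, and $\gamma>0$ exactly when $\ell+\ell'+L$ is even and $|\ell-\ell'|\le L\le\ell+\ell'$.

*Proof of Lemma 2.2.* Note that $H\to\log(1/\theta)$ as $S\to\infty$. We treat the two inequalities together: in (2.4) the shifts satisfy $|u-v|\ge W$, and for (2.5) we replace $v$ by $u$.

Since $|\ell-\ell'|<W$, in both cases
$$|(\ell-2u)-(\ell'-2v)|\ge|\ell-\ell'|,\tag{4.2}$$
and in the first case the left side is positive. The shift preserves parity and decreases $\ell+\ell'$. Hence the shifted coefficient vanishes whenever $\gamma(\ell,\ell',L)$ does, and in the first case it also vanishes for $L=0$. We may therefore assume $\gamma(\ell,\ell',L)>0$.

Put $x=s-\ell$, $y=s-\ell'$ and $z=s-L$. The numbers $\ell,\ell',s$ exceed $S/2$, and the shift changes each by at most $2\theta S$. Both $A_{k+1}/A_k$ and $g_{k+1}/g_k$ equal $1+O(1/k)$. So (4.1) gives, with $C$ depending only on $d$,
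$$\frac{\gamma(\ell-2u,\ell'-2v,L)}{\gamma(\ell,\ell',L)}\le(1+C\theta)\,r_1r_2,\qquad r_1=\frac{A_{x+u-v}\,A_{y-u+v}}{A_xA_y},\quad r_2=\frac{A_{z-u-v}}{A_z}.\tag{4.3}$$

*The case $d\ge3$.* Here $\eta\ge1$, and $A_{k+1}/A_k=(k+\eta)/(k+1)$ shows that $A_k$ is nondecreasing and log-concave. Monotonicity gives $r_2\le1$. The indices in the numerator of $r_1$ have sum $x+y$, and by (4.2) they are at least as far apart as $x$ and $y$. Log-concavity then gives $r_1\le1$. It suffices to take $\theta$ small and $S$ large.

*The case $d=2$.* Now $A_k$ is decreasing, and the average over shifts is needed. The sequence $A_k\sqrt{k+1/4}$, $k\ge0$, is increasing, because
$$(k+\tfrac12)^2(k+\tfrac54)-(k+1)^2(k+\tfrac14)=\tfrac1{16}.$$
For $m,i\ge0$ put $h(m,i)=\max\{A_{m-i}/A_m-1,\,0\}$. This vanishes unless $1\le i\le m$, and in that range
$$h(m,i)\le\sqrt{\frac{m+1/4}{m-i+1/4}}-1\le\frac{i}{\sqrt{(m+1/4)(m-i+1/4)}}.$$
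Two consequences follow:
$$\sum_{i\ge1}\frac{h(m,i)}i\le4\quad\text{for all }m,\tag{4.4}$$
$$h(m,i)\le16\theta\quad\text{if }m\ge S/4\text{ and }i\le2\theta S.\tag{4.5}$$
Since $A_k$ is decreasing for $k\ge0$,
$$r_1\le1+h(x,|u-v|)+h(y,|u-v|),\qquad r_2\le1+h(z,u+v).$$

Each of the variables $|u-v|$, $u+v$ and $2u$ takes a given value $i\ge1$ with probability at most $4/(Hi)$. For $2u$ this is immediate. For the other two, the larger of $u,v$ is then at least $i/2$ and is determined by the smaller. Hence (4.4) gives
$$\mathbb E\,r_1\le1+32/H,\qquad\mathbb E\,r_2\le1+16/H .$$

Finally, $x+z=\ell'$ and $y+z=\ell$ both exceed $S/2$. So either $z\ge S/4$, or both $x$ and $y$ are at least $S/4$. This alternative does not depend on $u,v$. By (4.5), one of the two factors $r_1,r_2$ is therefore at most $1+32\theta$ for all shifts, and
$$\mathbb E[r_1r_2]\le(1+32\theta)(1+32/H).$$
In view of (4.3), both (2.4) and (2.5) follow by taking first $\theta$ small and then $S$ large. ∎
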